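# Inertial Proximal Gradient Methods with Variable Stepsize Can Reach Every Strict Local Minimizer of a Coercive Analytic Problem from Almost Every Initial Point

Claude

*Autonomous unpublished manuscript*

**Abstract** Inertia is often said to let a proximal gradient method detect several minimizers of a nonconvex problem. We prove a strong form of this claim for the coercive minimization of a real-analytic function over $R^n$ or over a closed connected analytic submanifold. From almost every initial point, with zero initial momentum, a suitable choice of the scalar parameters makes the iterates converge to any prescribed strict local minimizer, or to a global minimizer. Inertial parameters in $[0,1)$ suffice, together with either two sufficiently small stepsizes of ratio arbitrarily close to one, or small nonincreasing stepsizes. A small constant stepsize suffices if the inertial parameter may slightly exceed one. No genericity or nondegeneracy of the objective is assumed. For stepsizes below the usual bound, the result fails without inertia, and it fails for nondecreasing stepsizes with inertial parameters in $[0,1]$. It also fails for $C^\infty$ objectives. The theorem is an existence result and does not bound the number of iterations.

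**Keywords** Nonconvex, Inertial proximal gradient method, Variable stepsize, Global minimization, Controllability, Real-analytic function

**Mathematics Subject Classification** 90C26 · 65K10 · 93B05 · 53C12

## 1 Introduction

Many models in signal processing, matrix factorization and machine learning lead to the problem

$$\text{(P)}\qquad \min_{x\in R^n}F(x)=f(x)+g(x),$$

where $f$ is smooth, $g$ is proper and lower semicontinuous, and $F$ is coercive. Neither function needs to be convex. The basic algorithm for (P) is the proximal gradient (PG) method

$$x_{k+1}\in\operatorname{prox}_{\lambda_kg}\big(x_k-\lambda_k\nabla f(x_k)\big),\tag{1}$$

where

$$\operatorname{prox}_{\lambda g}(z)=\arg\min_x\Big\{g(x)+\frac1{2\lambda}\|x-z\|^2\Big\}.\tag{2}$$

Following Polyak [21], Nesterov [18] and Beck and Teboulle [4], one usually adds an inertial term:

$$y_k=x_k+\gamma_k(x_k-x_{k-1}),\qquad x_{k+1}\in\operatorname{prox}_{\lambda_kg}\big(y_k-\lambda_k\nabla f(y_k)\big),\qquad x_{-1}=x_0.\tag{3}$$

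For convex problems, inertia improves the convergence rate. For nonconvex problems, the standard results give convergence to some critical point or rates under the Kurdyka–Łojasiewicz (KŁ) property [6,11,14,19], and avoidance of strict saddle points [20]. They do not say which minimizers can be obtained.

Yet the ability to explore several minimizers is an old motivation for inertia. It underlies the trajectory method of Griewank [10] and the study of the heavy ball with friction by Attouch, Goudou and Redont [3]. Boţ, Csetnek and László [6] illustrated it numerically on a problem in two variables. Classical guarantees of global convergence, such as [9], rely on a different mechanism: they inject noise in all $n$ directions. Scheme (3) has only two scalars per step, and its directions are dictated by the problem.

Our starting point is the paper of Liu and Wang [15]. They combine (3), for $\gamma_k\in[0,1)$, with a nonmonotone acceptance test and a variable stepsize. As one motivation, they recall that a suitable control of the inertial parameter lets an inertial method find several critical points, which a non-inertial method cannot do. Their variable stepsize is introduced for speed. We ask how far the first assertion can be taken: *given $x_0$, which minimizers are limits of (3) for some choice of $\gamma_k$ and $\lambda_k$?* The variable stepsize turns out to be decisive for the answer.

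We take $f$ real-analytic and $g$ the indicator function of a closed connected analytic submanifold $S$. This includes $S=R^n$, as well as nonconvex constraints such as spheres and Stiefel manifolds. We prove the following.

- For almost every $x_0\in S$, the iterates can be made to converge to any strict local minimizer, and to a global minimizer (Theorem 3.2). It is enough to take $\gamma_k\in[0,1)$ and to switch between two small, nearly equal stepsizes. If $x_0$ and the target can be joined inside $\{F<c\}$, the iterates can be kept in that set.
- If $\gamma_k\in[0,1]$ and the stepsizes are nondecreasing and below the usual bound, every nondegenerate local minimizer of an unconstrained problem traps a neighborhood (Proposition 4.1). Hence control of an inertial parameter in $[0,1]$ is not enough by itself.
- In continuous time, and from almost every initial position and velocity, random scalar rescaling of the velocity makes a single run visit each component of each sublevel set with positive frequency, provided the Gibbs measure is finite (Theorem 3.3).

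These results are qualitative. We bound neither the length of the parameter sequence nor how small the stepsizes must be, and we give no efficient way to find the sequence. The runs are nonmonotone and need not pass the acceptance test of [15].

The closest rigorous results that we know come from other fields. Lobry [16] and Bonnard [5] showed that recurrence and a Lie bracket rank condition together imply controllability, and we use their argument. Scalar rescaling of the velocity is used as a thermostat in molecular dynamics [7]. Leimkuhler, Noorizadeh and Theil [13] proved ergodicity of one thermostat of this kind for nonresonant harmonic potentials.

The difficulty here is that the rank condition can fail everywhere. For example, if $f$ is radial, a run started at rest never leaves a line. We show that for analytic objectives such a failure is harmless. The directions that cannot be given to the velocity are tangent to compact leaves on which $f$ is constant, and one geodesic in an available direction reaches any given leaf. The observation that functions closed under inner products of gradients define a Riemannian submersion comes from isoparametric theory; see Mendes and Radeschi [17].

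Section 2 presents the algorithm and the geometric lemmas. Section 3 proves the reachability theorems. Section 4 shows by examples that the assumptions are needed. Two auxiliary proofs are in the appendices.

## 2 An Inertial Proximal Gradient Method with Switching Parameters

The following assumption holds throughout Sections 2 and 3.

**Assumption A** The set $S\subseteq R^n$ is a closed, connected, embedded real-analytic submanifold without boundary, of dimension $m\ge1$, and $g$ is its indicator function. The function $f:R^n\to R$ is real-analytic and not constant on $S$, and $F=f+g$ is coercive.

Thus $\operatorname{prox}_{\lambda g}$ is the projection $P_S$ onto $S$. With the induced metric, $S$ is a complete Riemannian manifold. We write $\operatorname{grad}$, $\exp$ and $d_S$ for its gradient, exponential map and distance.

A *well* is a connected component of a set $\{F<a\}$ with $a\in R$. Wells are open in $S$, and $F$ attains its minimum over each of them. Every strict local minimizer is the unique minimizer of $F$ over a small well.

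---

**Algorithm 1** Inertial Proximal Gradient Method with Switching Parameters

**Step 0.** Take $x_{-1}=x_0\in S$, $\varepsilon\in(0,1)$ and $\lambda_{-1}=\lambda\in(0,\frac1{16})$. Choose an integer $N\ge0$, signs $\sigma_0,\dots,\sigma_{N-1}\in\{-1,1\}$, and one of the rules (a), (b), (c).

**Step k.** If $k<N$, set

$$\begin{aligned}
&\text{(a)}&&\gamma_k=1-\lambda,&&\lambda_k=(1+\varepsilon\sigma_k)\lambda;\\
&\text{(b)}&&\gamma_k=1-\varepsilon\sqrt{\lambda_{k-1}},&&\lambda_k=\big(1-(1+\sigma_k)\varepsilon\sqrt{\lambda_{k-1}}\big)^2\lambda_{k-1};\\
&\text{(c)}&&\gamma_k=1+\varepsilon\sigma_k\sqrt\lambda,&&\lambda_k=\lambda.
\end{aligned}$$

If $k\ge N$, set $\gamma_k=0$ and $\lambda_k=\lambda_{k-1}$. Compute $x_{k+1}$ by (3).

---

Rules (a) and (b) keep $\gamma_k\in[0,1)$. Rule (a) uses two stepsizes, rule (b) uses nonincreasing stepsizes, and rule (c) uses a constant stepsize.

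To describe the first $N$ steps, we use the tangent bundle $TS$, whose points $p=(x,v)$ are called *states*. It carries the symplectic form $\omega$ obtained from the one-form $\langle v,dx\rangle$. Put $K=\frac12\|v\|^2$ and $E=K+f$, and consider the following vector fields.

- $A$ generates the geodesic flow. It is the Hamiltonian field of $K$.
- For a function $u$ on $S$, the field $B_u$ is given by $\dot x=0$, $\dot v=-\operatorname{grad}u(x)$. It is the Hamiltonian field of $u$. We write $B=B_f$.
- $D$ is given by $\dot x=0$, $\dot v=v$.

The field $X=A+B$ describes the heavy ball without friction and preserves $E$. Set $Y=B$ for rule (a), and $Y=D$ for rules (b) and (c).

The fields $A$, $X$ and $X\pm\varepsilon Y$ are analytic and complete. Indeed, $S$ is complete and $F$ is coercive, the field $A+bB$ preserves $K+bf$, and $E-\min F$ grows at most exponentially along $X\pm\varepsilon D$.

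**Lemma 2.1** *Let $\sigma:[0,\tau]\to\{-1,1\}$ be piecewise constant, and let $p(t)=(x(t),v(t))$ solve*

$$\dot p=X(p)+\varepsilon\sigma(t)Y(p),\qquad p(0)=(x_0,0).\tag{4}$$

*For all small $\lambda$, one can choose $N$ and the signs so that $x_0,\dots,x_N$ lie within $O(\sqrt\lambda)$ of $x([0,\tau])$ and $\|x_N-x(\tau)\|=O(\sqrt\lambda)$.*

*Proof* See Appendix A.

**Lemma 2.2** *Every well $U$ contains a well $U'$ with the following property. Each $z\in U'$ has a neighborhood in $S$ and a threshold $\bar\lambda>0$ such that the PG method, started in that neighborhood with a constant stepsize at most $\bar\lambda$, stays in $U'$ and converges to a minimizer of $F$ over $U$.*

*Proof* See Appendix B.

It remains to steer (4) into a given well. For functions $u,w$ on $S$, put

$$\Gamma(u,w)=\langle\operatorname{grad}u,\operatorname{grad}w\rangle .$$

Let $\mathcal A$ be the smallest vector space of functions on $S$ that contains $f$ and is closed under $\Gamma$. All its members are analytic. Define

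$$H_x=\{\operatorname{grad}u(x):u\in\mathcal A\},\qquad r=\max_{x\in S}\dim H_x,\qquad\Omega=\{x\in S:\dim H_x=r\}.\tag{5}$$

The set $S\setminus\Omega$ is the common zero set of the $r\times r$ Gram determinants $\det[\Gamma(u_i,u_j)]$ with $u_i\in\mathcal A$. At least one of these analytic functions is not identically zero. Hence **$\Omega$ is open, dense and of full measure in $S$**. It will be our set of initial points. It may be disconnected.

**Lemma 2.3** *There are an $r$-dimensional Riemannian manifold $M$, possibly disconnected, and a surjective proper Riemannian submersion $\pi:\Omega\to M$ with connected fibers. The fiber $L_x$ through $x$, called a leaf, has normal space $H_x$ in $T_xS$. Every $u\in\mathcal A$ has the form $\bar u\circ\pi$ on $\Omega$.*

*Proof* Fix $x\in\Omega$. Choose $u_1,\dots,u_r\in\mathcal A$ with independent gradients at $x$, and let $\Omega'$ be the open set where these gradients are independent. Then $\mathbf u=(u_1,\dots,u_r)$ is a submersion on $\Omega'$. Let $L_x$ be the component of $x$ in its fiber, and put

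$$\Sigma_x=\{z\in S:w(z)=w(x)\text{ for all }w\in\mathcal A\}.$$

The set $\Sigma_x$ is compact because $F$ is coercive. The matrix $[\Gamma(u_i,u_j)]$ is constant on $\Sigma_x$, so $\Sigma_x$ is contained in the fiber of $\mathbf u|_{\Omega'}$ through $x$.

By maximality of $r$, the gradient of each $w\in\mathcal A$ is a combination of the $\operatorname{grad}u_i$ at each point of $\Omega'$. So $w$ is constant on $L_x$, that is, $L_x\subseteq\Sigma_x$. Therefore $L_x$ is the component of $x$ in $\Sigma_x$. In particular, it is compact and does not depend on $\mathbf u$. Its normal space at $z$ is $H_z$.

Let $q$ be a smooth retraction of a tubular neighborhood onto $L_x$. By the inverse function theorem and compactness, $(q,\mathbf u)$ maps arbitrarily small neighborhoods of $L_x$ diffeomorphically onto products of $L_x$ with a ball. The slices of such a product are compact, connected and open in the fibers of $\mathbf u$, so they are leaves.

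These products make the set $M$ of leaves a Hausdorff manifold with charts induced by $\mathbf u$. They also make $\pi$ a locally trivial bundle with compact fibers. Finally, the formula $\langle d\bar u,d\bar w\rangle\circ\pi=\Gamma(u,w)$ defines a metric on $M$, because $\Gamma(u,w)\in\mathcal A$ is constant on leaves. For this metric, $\pi$ is a Riemannian submersion. ∎

Define

$$\mathcal H=\{(x,v):x\in\Omega,\ v\in H_x\},\qquad \rho:\mathcal H\to T^*M,\qquad \rho(x,\operatorname{grad}u(x))=d\bar u(\pi(x)).$$

The set $\mathcal H$ is a submanifold of $TS$ of dimension $m+r$. The map $\rho$ is a surjective proper submersion. Its fibers are the connected sets $\{(z,\operatorname{grad}u(z)):z\in L_x\}$. The functions $K$, $w$ and $\langle v,\operatorname{grad}w\rangle$, for $w\in\mathcal A$, are constant on these fibers. A bar denotes the induced object on $T^*M$, and $\omega_M$ is the canonical symplectic form there.

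**Lemma 2.4** *The following statements hold.*

*(i) We have $\rho^*\omega_M=\omega|_{\mathcal H}$. The fields $A,B,D$ are tangent to $\mathcal H$ and project to smooth fields on $T^*M$.*

*(ii) The Lie algebra generated by $X$ and $Y$ contains $A$ and all $B_u$ with $u\in\mathcal A$.*

*(iii) The Lie algebra generated by $\bar X$ and $\bar Y$ spans the tangent space of $T^*M$ at every point.*

*Proof* (i) This is the usual computation of symplectic reduction. By construction, $\rho$ pulls the canonical one-form back to $\langle v,dx\rangle$, which gives the first assertion. Hence $\ker d\rho$ lies in the symplectic orthogonal of $T\mathcal H$. Both spaces have dimension $m-r$, so they coincide.

If a Hamiltonian is constant on the fibers of $\rho$, its field is symplectically orthogonal to $\ker d\rho$. It is therefore tangent to $\mathcal H$, and it projects to the field of the induced Hamiltonian. This applies to $A$ and $B$. The assertion for $D$ holds because $\rho$ is linear in $v$.

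(ii) If $Y=B$, then $A=X-Y$. If $Y=D$, then $[D,X]=A-B$. In both cases the algebra contains $A$ and $B$. Up to sign, we have the Poisson brackets

$$\{K,u\}=\langle v,\operatorname{grad}u\rangle,\qquad \{\{K,u\},w\}=\Gamma(u,w).\tag{6}$$

So the functions $u$ for which $B_u$ belongs to the algebra form a vector space that contains $f$ and is closed under $\Gamma$.

(iii) By (i), (ii) and (6), the projected algebra contains the Hamiltonian fields of $\bar u$ and of $\xi\mapsto\langle\xi,d\bar u\rangle$, for every $u\in\mathcal A$. If $\bar u_1,\dots,\bar u_r$ are local coordinates on $M$, the corresponding $2r$ functions are local coordinates on $T^*M$. Their Hamiltonian fields therefore span the tangent space. ∎

A trajectory that starts in $\mathcal H$ may hit $S\setminus\Omega$, where the quotient is not defined. Analyticity lets us continue through this set.

**Lemma 2.5** *Let $\phi_t$ be the flow of $A$, $X$ or $X\pm\varepsilon Y$. Let $p\in\mathcal H$, and write $\phi_t(p)=(x(t),v(t))$.*

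*(i) For every $t\in R$, we have $\phi_t(p)\in\mathcal H$ if and only if $x(t)\in\Omega$. This holds for all $t$ outside a discrete set.*

*(ii) If $\phi_t(p)\in\mathcal H$, then $\phi_t$ maps the fiber of $\rho$ through $p$ into the fiber through $\phi_t(p)$.*

*Proof* (i) By Lemma 2.4(i), $\phi_t(p)\in\mathcal H$ for small $|t|$. So for any $u_1,\dots,u_r\in\mathcal A$, the Gram determinant of

$$v(t),\ \operatorname{grad}u_1(x(t)),\ \dots,\ \operatorname{grad}u_r(x(t))$$

vanishes for small $|t|$. It is analytic in $t$, so it vanishes for all $t$. When $x(t)\in\Omega$, this gives $v(t)\in H_{x(t)}$.

Moreover, some $r\times r$ Gram determinant of gradients is nonzero at $x(0)$. Its zeros along the analytic curve $x(t)$ are isolated.

(ii) Let $\rho(p')=\rho(p)$, and write $\phi_t(p')=(x'(t),v'(t))$. For small $|t|$, the two curves project to the same integral curve in $T^*M$. Hence, for all $u\in\mathcal A$,

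$$u(x'(t))=u(x(t)),\qquad \langle v'(t),\operatorname{grad}u(x'(t))\rangle=\langle v(t),\operatorname{grad}u(x(t))\rangle .\tag{7}$$

By analyticity, (7) holds for all $t$.

Suppose $x(t)\in\Omega$. The first identity gives $x'(t)\in\Sigma_{x(t)}$. Since $p'$ ranges over a connected set containing $p$, we get $x'(t)\in L_{x(t)}$. By (i), $\phi_t(p')\in\mathcal H$. The second identity now gives $\rho(\phi_t(p'))=\rho(\phi_t(p))$. ∎

The next lemma explains why it does no harm to have $r<m$.

**Lemma 2.6** *For any $x,z\in\Omega$, there is $v\in H_x$ such that $\|v\|\le d_S(x,z)$ and $\exp_x(v)\in L_z$. The terminal state of this geodesic belongs to $\mathcal H$.*

*Proof* Since $S$ is complete and $L_z$ is compact, there is a shortest geodesic from $x$ to $L_z$, parametrized on $[0,1]$. It meets $L_z$ orthogonally, so its terminal state is in $\mathcal H$ by Lemma 2.3. Apply Lemma 2.5(i) to this state, with the field $A$ and $t=-1$. As $x\in\Omega$, the initial state $(x,v)$ is in $\mathcal H$. ∎

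Now let $\phi_t$ be the flow of $X$. Whenever $p$ and $\phi_t(p)$ are in $\mathcal H$, put $\psi_t(\rho(p))=\rho(\phi_t(p))$. By Lemma 2.5, $\psi_t$ is a well-defined diffeomorphism between open subsets of $T^*M$, with inverse $\psi_{-t}$. It preserves $\bar E$. Since $\phi_t$ preserves $\omega$, Lemma 2.4(i) shows that $\psi_t$ preserves $\omega_M$, and hence the Liouville volume.

**Lemma 2.7** *For every nonempty open set $O\subseteq T^*M$ and every $t>0$, there are $q\in O$ and $s>t$ such that $\psi_s(q)$ is defined and belongs to $O$.*

*Proof* After shrinking $O$, we may assume $O\subseteq\{\bar E<c\}$ for some $c$. We first show that this sublevel set has finite volume.

Fix $x\in\Omega$, and take $R_0$ larger than the maximum of $d_S(x,\cdot)$ on $\{F\le c\}$. The map $\pi\circ\exp_x$ has bounded differential on

$$\{v\in H_x:\|v\|<R_0,\ \exp_x(v)\in\Omega\},$$

which is a bounded open subset of an $r$-dimensional space. By Lemma 2.6, its image contains $\{\bar f<c\}$. So $\{\bar f<c\}$ has finite volume in $M$. The covectors in $\{\bar E<c\}$ have bounded norm, so $\{\bar E<c\}$ has finite Liouville volume.

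For each $q$, the point $\psi_s(q)$ is defined for all but countably many $s$. By Fubini's theorem, for almost every $s$ the map $\psi_s$ is defined almost everywhere. Choose $s_0>t$ such that this holds for all positive multiples of $s_0$.

The sets $\psi_{js_0}(O)$, $j\ge1$, have the same positive volume and lie in $\{\bar E<c\}$. Hence two of them meet, say $\psi_{js_0}(q)=\psi_{is_0}(q')$ with $i<j$ and $q,q'\in O$. Applying $\psi_{-is_0}$ gives $\psi_{(j-i)s_0}(q)=q'$. ∎

## 3 Reachability of the Minimizers

We use three standard facts from geometric control theory. They are Krener's theorem, a consequence of the orbit theorem, and the Lie–Trotter formula.

**Lemma 3.1** [1,12,22] *Let $\mathcal F$ be a family of smooth vector fields on a manifold.*

*(i) Suppose the Lie algebra generated by $\mathcal F$ spans every tangent space. Then each point lies in the closure of the interior of the set reachable from it by concatenating forward integral curves of $\mathcal F$.*

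*(ii) A set that is invariant under the local flows of $\mathcal F$ in both time directions is invariant under the local flow of every field in the Lie algebra generated by $\mathcal F$.*

*(iii) As $s\to0$, the curve that follows two fields $V_1$ and $V_2$ alternately, each for time $s$, converges to the integral curve of $(V_1+V_2)/2$. The convergence is uniform on compact intervals on which the latter exists.*

**Theorem 3.1** *(Reachability in continuous time) Suppose Assumption A holds. Let $x_0\in\Omega$ and $c>F(x_0)$, and let $W$ be the component of $\{F<c\}$ containing $x_0$. For every $\varepsilon\in(0,1)$, $Y\in\{B,D\}$ and well $U\subseteq W$, there is a solution of (4), with piecewise constant $\sigma:[0,\tau]\to\{-1,1\}$, such that $x([0,\tau])\subseteq W$ and $x(\tau)\in U$.*

*Proof* Let $\mathcal E=\{E<c\}\subseteq TS$. Call a curve *admissible* if it stays in $\mathcal E$ and is a finite concatenation of forward integral curves of $X$, $X+\varepsilon Y$ and $X-\varepsilon Y$. Let $G\subseteq\mathcal E$ be the set of states from which an admissible curve, possibly of zero duration, leads to a position in $U$. The set $G$ is open, and no admissible curve enters $G$ from outside.

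It suffices to prove that $(x_0,0)\in G$. Indeed, by Lemma 3.1(iii), the arcs of $X$ can then be replaced by fast alternation between $X+\varepsilon Y$ and $X-\varepsilon Y$. The position stays in $W$ because $f\le E<c$.

Suppose instead that $(x_0,0)$ belongs to

$$Z=(\mathcal H\cap\mathcal E)\setminus G.$$

Let $Z'$ be the closure of $Z$ in $\mathcal E$. Since $G$ is open, $Z'\cap G=\emptyset$ and $Z'\cap\mathcal H=Z$.

**Step 1.** *The set $Z$ is a union of fibers of $\rho$, and $\rho(Z)$ is the closure of its interior in $\{\bar E<c\}$.*

Let $p\in G\cap\mathcal H$, and take an admissible curve from $p$ to a position in $U$. By Lemma 2.5(i), we may perturb the durations one after another so that all switching states and the final state lie in $\mathcal H$.

Apply the same control to a state $p'$ with $\rho(p')=\rho(p)$. By Lemma 2.5, the two curves have the same image under $\rho$ at all but finitely many times, and in particular at the final time. By continuity, they have the same energy at all times, so the second curve is admissible. Their final positions lie in one leaf. A leaf is connected and $f$ is constant on it, so a leaf that meets $U$ is contained in $U$. Hence $p'\in G$.

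It follows that $Z$ is a union of fibers. Since $\rho$ is an open map, $\rho(Z)$ is closed in $\{\bar E<c\}$. Since $\rho$ is proper, integral curves of the projected fields lift to $\mathcal H$. So $\rho(Z)$ is forward invariant under $\bar X$ and $\bar X\pm\varepsilon\bar Y$ within $\{\bar E<c\}$. Lemmas 2.4(iii) and 3.1(i) complete the step.

**Step 2.** *The set $Z'$ is invariant along admissible curves and under the backward flow of $X$.*

Let $p\in Z$, and follow $X$ or $X\pm\varepsilon Y$ forward inside $\mathcal E$. The curve avoids $G$ and lies in $\mathcal H$ at a dense set of times. So it stays in $Z'$. By continuous dependence on $p$, the same holds for $p\in Z'$.

Now let $\phi_t$ be the flow of $X$. Take $p\in Z$ with $\rho(p)$ in the interior of $\rho(Z)$, and take $t>0$ with $\phi_{-t}(p)\in\mathcal H$. Suppose $\phi_{-t}(p)\notin Z$. Then $\rho(\phi_{-t}(p))$ has an open neighborhood $O$, disjoint from $\rho(Z)$, on which $\psi_t$ is defined and takes values in $\rho(Z)$.

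By Lemma 2.7, there are $q\in O$ and $s>t$ with $\psi_s(q)\in O$. But $\psi_t(q)\in\rho(Z)$, so forward invariance gives $\psi_s(q)\in\rho(Z)$. This contradiction shows that $\phi_{-t}(p)\in Z$.

The times $t$ just considered are dense in $(0,\infty)$ by Lemma 2.5(i). The states $p$ are dense in $Z'$ by Step 1 and the openness of $\rho$. Hence $\phi_{-t}(Z')\subseteq Z'$ for all $t>0$.

**Step 3.** *Within $\mathcal E$, the set $Z'$ is invariant under $A$ and under every $B_u$ with $u\in\mathcal A$.*

The set $Z'$ is closed in $\mathcal E$ and forward invariant under $X\pm\varepsilon Y$ and $-X$. By Lemma 3.1(iii), it is forward invariant under $\pm\varepsilon Y/2$. Thus it is invariant under $X$ and $Y$ in both time directions. Now apply Lemmas 3.1(ii) and 2.4(ii).

**Step 4.** *The set $Z$ contains a state with position in $U$.*

Join $x_0$ to $U$ by a path in $W$. Choose $\delta>0$ such that $f+\delta^2/2<c$ at all points within $d_S$-distance $2\delta$ of this path. Since $\Omega$ is dense, there are points $z_0=x_0,z_1,\dots,z_l$ in $\Omega$, all within distance $\delta$ of the path, with $d_S(z_i,z_{i+1})<\delta$ and $z_l\in U$.

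Suppose $(z_i,0)\in Z$. Lemma 2.6 gives $v\in H_{z_i}$ with $\|v\|<\delta$ and $z=\exp_{z_i}(v)\in L_{z_{i+1}}$. Make three moves:

1. Follow a field $B_u$, $u\in\mathcal A$, from $(z_i,0)$ to $(z_i,v)$.
2. Follow $A$ for unit time. The resulting state has position $z$ and lies in $\mathcal H$.
3. Follow a field $B_w$, $w\in\mathcal A$, from that state to $(z,0)$.

All three moves stay in $\mathcal E$ by the choice of $\delta$. By Step 3, $(z,0)\in Z'\cap\mathcal H=Z$. By Step 1, $(z_{i+1},0)\in Z$.

By induction, $(z_l,0)\in Z$. But $z_l\in U$ means that $(z_l,0)\in G$, a contradiction. ∎

We can now prove the main result.

**Theorem 3.2** *(Reachability by the iterates) Suppose Assumption A holds, and let $x_0$ belong to the open set $\Omega$ of full measure defined in (5). Let $c>F(x_0)$, let $W$ be the component of $\{F<c\}$ containing $x_0$, and let $U\subseteq W$ be a well. Fix $\varepsilon\in(0,1)$ and any one of the rules (a), (b), (c).*

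*Then for every sufficiently small $\lambda>0$, there are $N$ and signs $\sigma_0,\dots,\sigma_{N-1}$ such that the iterates of Algorithm 1 stay in $W$ and converge to a minimizer of $F$ over $U$.*

*In particular, from every $x_0\in\Omega$, the iterates can be made to converge to any prescribed strict local minimizer of $F$, and to a global minimizer of $F$.*

*Proof* Take $U'\subseteq U$ from Lemma 2.2. Theorem 3.1 gives a solution of (4) whose position stays in $W$ and ends at some $z\in U'$.

The set $x([0,\tau])$ is compact and $W$ is open in $S$. So for small $\lambda$, Lemma 2.1 gives $N$ and signs such that $x_0,\dots,x_N\in W$ and $x_N$ lies in the neighborhood of $z$ provided by Lemma 2.2. From step $N$ on, Algorithm 1 is the PG method with a constant stepsize at most $2\lambda$. Lemma 2.2 gives the first assertion.

For the last assertion, let $U$ be a well over which the given strict local minimizer is the unique minimizer, or a well containing a global minimizer. Since $S$ is connected, $U\subseteq W$ when $c$ is large. ∎

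**Remark 1** The theorem also holds if $\nabla f(y_k)$ is replaced by $\nabla f(x_k)$ in (3), as in the heavy ball methods of [6,19,21]. Appendix A uses only that the gradient is evaluated within $O(\sqrt\lambda)$ of $x_k$.

The parameters can also be drawn without any knowledge of the problem.

**Corollary 3.1** *Fix $\varepsilon$ and a rule. Draw independently $\lambda=2^{-j-4}$ with probability $2^{-j}$ ($j\ge1$), $N=i$ with probability $2^{-i-1}$ ($i\ge0$), and fair signs. Under Assumption A, make infinitely many independent runs from one point $x_0\in\Omega$. Almost surely, every strict local minimizer is the limit of some run, and some run converges to a global minimizer.*

*Proof* By Theorem 3.2, each of these events has positive probability in one run. The set of strict local minimizers is countable. ∎

The same geometry gives a result for a single run in continuous time. Fix $\vartheta>0$ with $\int_Se^{-f/\vartheta}<\infty$. Let $\nu$ be the Gibbs probability measure on $TS$, with density proportional to $e^{-E/\vartheta}$.

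Define a Markov chain $p_j$ as follows. From $p_j$, follow $X$ for an independent exponential time of mean one. Then multiply the velocity by a positive scalar, chosen so that its norm becomes an independent copy of the norm of an $N(0,\vartheta I_m)$ vector. The direction of the velocity is never randomized.

**Theorem 3.3** *(A single run with random inertia) Suppose Assumption A holds and $\int_Se^{-f/\vartheta}<\infty$.*

*(i) Let $U$ be a well. For almost every initial state in $TS$, almost surely, the fraction of indices $j\le J$ at which the position lies in $U$ has a positive limit as $J\to\infty$.*

*(ii) If $r=m$, the chain is ergodic with respect to $\nu$.*

*(iii) We have $r=m$ whenever $f|_S$ has a critical point at which the Hessian has distinct nonzero eigenvalues.*

*Proof* The transition operator on $L^2(\nu)$ is $R_1R_2$. Here $R_1\chi=\int_0^\infty e^{-t}\chi\circ\phi_t\,dt$, where $\phi_t$ is the flow of $X$, and $R_2$ is the conditional expectation given $(x,v/\|v\|)$. Both operators preserve $\nu$.

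Suppose $R_1R_2\chi=\chi$. Since $R_1$ is a contraction and $R_2$ is an orthogonal projection, we get $R_2\chi=\chi$, and then $R_1\chi=\chi$. The latter identity forces $\langle\chi\circ\phi_t,\chi\rangle=\|\chi\|^2$ for all $t\ge0$. So every invariant function of the chain is invariant, up to null sets, under the flows of $X$ and $D$.

(i) By Birkhoff's theorem, the limit exists and equals $\chi(p_0)$, where $\chi$ is the conditional expectation of the indicator of $TU$ given the invariant sets. The set $Z=\{\chi=0\}$ is invariant, and $\nu(Z\cap TU)=0$.

Let $Z'$ be the support of the restriction of $\nu$ to $Z$. It is closed, disjoint from the open set $TU$, and invariant under $X$ and $D$. By Lemmas 3.1(ii) and 2.4(ii), it is also invariant under $A$ and all $B_u$ with $u\in\mathcal A$.

If $\nu(Z)>0$, then $Z'$ contains a state $(x,v)$ with $x\in\Omega$. Following $D$ backward and using closedness gives $(x,0)\in Z'$. Lemma 2.6, with $z\in U\cap\Omega$, then gives a state of $Z'$ in $TU$. This is a contradiction, so $\nu(Z)=0$.

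(ii) A bounded invariant function satisfies $X\chi=D\chi=0$ in the sense of distributions. By Lemma 2.4(ii), $A\chi=0$ and $B_u\chi=0$ for all $u\in\mathcal A$. If $r=m$, the fields $B_u$ span all velocity directions over $\Omega$. So, up to a null set, $\chi$ depends only on $x$. Then $A\chi=0$ gives $\operatorname{grad}\chi=0$, and $\chi$ is constant.

(iii) Use normal coordinates $z$ at the critical point, and let $Q$ be the Hessian. Put $u_1=f$ and $u_{j+1}=\Gamma(f,u_j)$. By induction,

$$\operatorname{grad}u_j(z)=2^{j-1}Q^jz+O(\|z\|^2).$$

Choose $z$ with no zero coordinate in an eigenbasis of $Q$. By the Vandermonde determinant, $Qz,\dots,Q^mz$ are independent. Hence the gradients of $u_1,\dots,u_m$ are independent at $tz$ for small $t>0$. ∎

In case (ii), the limiting frequency of $\{F<\min F+\delta\}$ is its Gibbs probability. For each $\delta>0$, this tends to one as $\vartheta\to0$.

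## 4 Examples and Counterexamples

Throughout this section, $S=R^n$.

### 4.1 "No inertia" and "nondecreasing stepsizes"

The next statement is the usual energy estimate for (3).

**Proposition 4.1** *Let $\nabla f(x^*)=0$. Suppose that $f$ is $\mu$-strongly convex, with $L$-Lipschitz gradient, on a closed ball $\mathcal B$ centered at $x^*$. There is a neighborhood of $x^*$ from which the iterates of (3) stay in $\mathcal B$ for all parameters satisfying*

$$0\le\gamma_k\le2,\qquad 0<\lambda_k\le1/L,\qquad \gamma_k^2(1-\mu\lambda_k)\lambda_{k-1}\le\lambda_k.\tag{8}$$

*Proof* Put $d_k=x_k-x_{k-1}$ and

$$e_k=f(x_k)-f(x^*)+\frac{\|d_k\|^2}{2\lambda_{k-1}},\qquad e_0=f(x_0)-f(x^*).$$

Take $x_0\in\mathcal B$ so close to $x^*$ that $6\sqrt{2e_0/\mu}$ is at most the radius of $\mathcal B$.

Suppose $x_k\in\mathcal B$ and $e_k\le e_0$. Then $\|x_k-x^*\|$ and $\|d_k\|$ are at most $\sqrt{2e_0/\mu}$. Hence $\|y_k-x^*\|\le3\sqrt{2e_0/\mu}$ and $\|x_{k+1}-x^*\|\le2\|y_k-x^*\|$, so both points lie in $\mathcal B$. With $G_k=\nabla f(y_k)$, we have

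$$\begin{aligned}
f(x_{k+1})&\le f(y_k)-\tfrac{\lambda_k}2\|G_k\|^2,\\
f(y_k)&\le f(x_k)+\gamma_k\langle G_k,d_k\rangle-\tfrac\mu2\gamma_k^2\|d_k\|^2,\\
\tfrac1{2\lambda_k}\|d_{k+1}\|^2&=\tfrac{\gamma_k^2}{2\lambda_k}\|d_k\|^2-\gamma_k\langle G_k,d_k\rangle+\tfrac{\lambda_k}2\|G_k\|^2.
\end{aligned}$$

Adding these and using (8) gives $e_{k+1}\le e_k$, which completes the induction. ∎

Condition (8) covers the PG method with arbitrary stepsizes at most $1/L$. It also covers all $\gamma_k\in[0,1]$ with nondecreasing stepsizes at most $1/L$.

This locates a sharp threshold for the ratio $\gamma_k^2\lambda_{k-1}/\lambda_k$. If the ratio never exceeds one, the trap of Proposition 4.1 exists. If it may exceed one by any fixed amount, Theorem 3.2 applies with a small $\varepsilon$.

The smallness of $\lambda$ in Theorem 3.2 cannot be dropped either. Rule (c) satisfies (8) whenever $(2\varepsilon/\mu)^2\le\lambda\le1/L$.

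The obstruction is not simply a lack of initial energy. Consider

$$f(s,t)=\tfrac12s^2+w(t),\qquad w(t)=3t^4-4t^3-12t^2.\tag{9}$$

It has a local minimizer $(0,-1)$ with value $-5$, a global minimizer $(0,2)$ with value $-32$, and a saddle point with value $0$. Start with $t_0$ near $-1$ and $|s_0|>4$. Then $f(x_0)>0$, and both minimizers lie in one component of $\{f<f(x_0)\}$.

The second coordinate of (3) is itself a run of (3) for $w$. Under (8), it stays near $-1$ for every choice of the parameters. By Theorem 3.2, rule (a) can reach $(0,2)$ from almost every such initial point.

### 4.2 "Smooth but not analytic"

In (9), replace $w$ by a coercive function that is constant on an open interval $I$ and has a smaller minimum elsewhere. If $t_0\in I$, then $t_k=t_0$ for all $k$ and all parameters. So the global minimizers are unreachable from an open strip.

Such a $w$ can be chosen $C^\infty$, or semialgebraic and $C^q$ for any finite $q$. Thus neither smoothness nor the KŁ property can replace analyticity.

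### 4.3 Exceptional initial points and symmetric problems

For the polynomial (9), a run started on the line $t=-1$ never leaves it. So the exceptional set in Theorem 3.2 must in general contain noncritical points.

The case $r<m$ occurs in practice. If $f$ is invariant under a connected group of isometries, then so is every member of $\mathcal A$. For a coercive factorized model $f(V)=\ell(VV^{\mathsf T})$ with at least two columns, the leaves therefore contain the orbits under right multiplication by rotations.

Leaves need not be group orbits, however. If $f$ is a function of $\|x\|^2$ and of one of the Cartan–Münzner polynomials of [8], they can be inhomogeneous isoparametric hypersurfaces of spheres. This is why the proof takes the quotient defined by $\mathcal A$ rather than by a symmetry group.

## A Proof of Lemma 2.1

*Proof* Put $h=h_{-1}=\sqrt\lambda$. Let $h_k=h$ for rules (a) and (c), and $h_k=\sqrt{\lambda_k}$ for rule (b). Define recursively $t_k=\sum_{0\le i<k}h_i$ and $\sigma_k=\sigma(t_k)$, as long as $t_k\le\tau$. Let $N$ be the last such index.

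For rule (b), the inequality $\log(1-s)\ge-2s$ on $[0,\frac12]$ gives $e^{-4(\tau+1)}h\le h_k\le h$ for these indices. Hence $N=O(1/h)$ for all three rules. Moreover,

$$\gamma_kh_{k-1}=h_k+a_kh_k^2+O(h^3),\qquad\lambda_k=b_kh_k^2,\tag{10}$$

where $(a_k,b_k)=(0,1+\varepsilon\sigma_k)$ for rule (a), and $(a_k,b_k)=(\varepsilon\sigma_k,1)$ for the other rules.

Let $\mathrm{II}$ be the second fundamental form of $S$, which vanishes if $S=R^n$. With the corresponding coefficients $a(t)$ and $b(t)$, equation (4) reads

$$\dot x=v,\qquad \dot v=\mathrm{II}_x(v,v)+a(t)v-b(t)\operatorname{grad}f(x).\tag{11}$$

We use two Taylor expansions, uniform for $x$ in compact subsets of $S$. If $x'\in S$ is near $x$ and $w$ is the component of $x'-x$ in $T_xS$, then

$$x'-x=w+\tfrac12\mathrm{II}_x(w,w)+O(\|x'-x\|^3).\tag{12}$$

The projection $P_S$ is single-valued and smooth near $S$, and $P_S(x+\eta)=x$ for small normal vectors $\eta$. So for small tangent $w$ and normal $\eta$,

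$$P_S(x+w+\eta)=x+w+\tfrac12\mathrm{II}_x(w,w)+O(\|w\|^3+\|w\|\|\eta\|).\tag{13}$$

Let $v_k$ be the component of $(x_k-x_{k-1})/h_{k-1}$ in $T_{x_k}S$. Suppose that

$$\|x_k-x(t_k)\|\le1,\qquad \|x_k-x_{k-1}\|\le h_{k-1}\big(1+\max_t\|v(t)\|\big).\tag{14}$$

By (10) and (12), the vector $y_k-\lambda_k\nabla f(y_k)-x_k$ has normal component $O(h^2)$ and tangential component

$$w_k=h_kv_k+h_k^2\big(a_kv_k-b_k\operatorname{grad}f(x_k)\big)+O(h^3).$$

Apply (13) at $x_k$, and then (12) at $x_{k+1}$. This gives

$$\begin{aligned}
x_{k+1}-x_k&=w_k+\tfrac12h_k^2\,\mathrm{II}_{x_k}(v_k,v_k)+O(h^3),\\
x_{k+1}-x_k&=h_kv_{k+1}-\tfrac12h_k^2\,\mathrm{II}_{x_{k+1}}(v_{k+1},v_{k+1})+O(h^3).
\end{aligned}$$

Comparing the two lines shows first that $v_{k+1}=v_k+O(h)$, and then that

$$\begin{aligned}
x_{k+1}&=x_k+h_kv_k+O(h^2),\\
v_{k+1}&=v_k+h_k\big(\mathrm{II}_{x_k}(v_k,v_k)+a_kv_k-b_k\operatorname{grad}f(x_k)\big)+O(h^2).
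\end{aligned}$$

This is Euler's scheme for (11), with local error $O(h^2)$. The number of steps that contain a switch of $\sigma$ is bounded independently of $h$, and each of them adds an error $O(h)$. The vector fields are Lipschitz on compact subsets of $TS$.

The discrete Gronwall inequality therefore gives $\|(x_k,v_k)-p(t_k)\|=O(h)$, provided (14) holds at all earlier steps. For small $h$, this estimate and the expansion of $x_{k+1}$ propagate (14) by induction up to $k=N$. Since $\tau-t_N\le h$, the lemma follows. ∎

## B Proof of Lemma 2.2

*Proof* For $x\in S$, we have $\operatorname{dist}(0,\partial F(x))=\|\operatorname{grad}f(x)\|$. The Łojasiewicz gradient inequality, applied in analytic charts, shows that $F$ is a KŁ function. It also shows that $F$ is locally constant on its critical set. By coercivity, $F$ has finitely many critical values below any level.

Let $U$ be a component of $\{F<a\}$, and let $\hat x$ minimize $F$ over $U$. Choose $a'\in(F(\hat x),a]$ such that $(F(\hat x),a')$ contains no critical value. Let $U'$ be the component of $\{F<a'\}$ containing $\hat x$. Then $U'\subseteq U$, and every critical point in $U'$ minimizes $F$ over $U$.

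Given $z\in U'$, choose $a''\in(F(z),a')$ and put $C=U'\cap\{F\le a''\}$. This is a compact neighborhood of $z$ in $S$, at positive distance from $S\setminus U'$. Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing $U'$.

Consider a PG step with stepsize $\alpha$ from $x_k\in C$. We have $\|x_{k+1}-x_k\|\le2\alpha\|\nabla f(x_k)\|$, so $x_{k+1}\in U'$ for all small $\alpha$, uniformly in $x_k$. The definition of the projection and the descent lemma give

$$F(x_{k+1})+\Big(\frac1{2\alpha}-\frac L2\Big)\|x_{k+1}-x_k\|^2\le F(x_k).\tag{15}$$

If also $\alpha<1/L$, the iterates therefore stay in $C$. The optimality condition for the projection gives

$$\operatorname{dist}\big(0,\partial F(x_{k+1})\big)\le\Big(\frac1\alpha+L\Big)\|x_{k+1}-x_k\|.\tag{16}$$

By [2, Theorem 2.9], a sequence satisfying (15) and (16) for a KŁ function converges to a critical point, provided that some subsequence converges to a point $\bar x$ with function values tending to $F(\bar x)$. This proviso holds because $C$ is compact and $F$ is continuous on $C$. The limit lies in $C\subseteq U'$, so it minimizes $F$ over $U$. ∎
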